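# The Optimal Stability Exponent for Volume Preserving ICA with Known Hölder Source Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Volume preserving ICA with $d$ sources is known not to be identifiable from $k\le d-2$ environments with smooth, non-degenerate densities. We determine how much of this obstruction survives for positive $\alpha$-Hölder densities on a cube, with any $k<d$ and no regularity imposed on the mixing. Suppose the source distributions are known. For every such family, some model fits all environments up to total variation $\varepsilon$ and yet misplaces a fraction of order $\varepsilon^\gamma$ of the data by a fixed distance. For $\alpha<1$, an explicit exponential family matches this bound up to a logarithmic factor. The exponent $\gamma$ is independent of $d$ and equals $1-\alpha$ for $k=1$. For $\alpha<1/2$ its formula depends on the parity of $k$. One environment of the same family gives exact identifiability among all measurable volume preserving mixings, even if the source distribution is unknown. With Lipschitz densities this requires at least $d$ environments.

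## 1 Introduction

Independent Component Analysis (ICA) seeks independent sources behind an observed mixture. For nonlinear mixings the solution is far from unique (Hyvärinen & Pajunen, 1999). Uniqueness returns if the $d$ sources are observed in $2d+1$ sufficiently different environments (Hyvärinen et al., 2019). Yang et al. (2022) claimed that two environments suffice for volume preserving mixings. Buchholz (2023) disproved this by extending a flow construction of Buchholz et al. (2022). His Corollary 1 gives spurious solutions for $k\le d-2$ smooth densities whose gradients are independent at some point, even if these densities are known. His Section 4.3 argues by counting parameters that the bound is nearly tight.

The flows are built from derivatives of the densities, although the problem can be stated without any. Here we ask how far the obstruction extends. It holds in approximate form for all positive Hölder densities on a cube and all $k<d$ (Theorem 1), and an example shows that our exponent cannot be improved (Theorem 2). We also locate the regularity at which exact spurious solutions can disappear (Theorem 3 and Proposition 1). Below it, parameter counting fails: one environment can identify any number of sources.

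Recent work obtains identifiability from a contrast in regularity between the sources and the mixing. Manring & Huang (2026) combine non-differentiable densities with analytic mixings, and Wu (2026) combines Gaussian mixtures with piecewise affine mixings. Our mixings may be arbitrarily rough, so no such contrast is available. The closest ideas come from the theory of sufficient statistics. Denny (1964) constructed a continuous real function of several variables that is injective off a null set. Mattner (1999) obtained sum statistics with a corresponding property from algebraically independent numbers. Both recall the inner functions of Kolmogorov (1957). Thus it is known that one continuous function can encode almost every point. Our contributions are the optimal stability of such an encoding and the uniqueness of the resulting factorization.

Section 2 defines the problem. Sections 3 and 4 contain the lower bound and the example, and Section 5 treats exact identifiability. Longer proofs are in Appendix A.

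**Notation** We write $|\cdot|$ for the maximum norm of a vector and for the Lebesgue measure of a set. Throughout, $d\ge2$, $\Omega=[0,1]^d$ and $\Omega_0=[0,1/2]^d$. Positive constants $c,C$ may change between lines. They may depend on $d$, $\alpha$, the densities and the accuracy $r$ introduced below.

## 2 Setting

In environment $u\in\{1,\dots,k\}$ we observe $x=f(s)$ with $s\sim\mathbb P_u$. For $0<\alpha\le1$, let $\mathcal P_\alpha$ be the set of product probability measures on $\Omega$ whose marginal densities are strictly positive and $\alpha$-Hölder on $[0,1]$. For $\mathbb P_u\in\mathcal P_\alpha$ with densities $p_u$ we put

$$A(s)=(\ln p_1(s),\dots,\ln p_k(s))=\sum_{i=1}^d a_i(s_i). \tag{1}$$

Each $a_i$ is an $\alpha$-Hölder curve in $\mathbb R^k$.

A competing mixing $\tilde f$ produces the estimated sources $h(s)$, where $h=\tilde f^{-1}\circ f$. Total variation is invariant under Borel bijections, so we can work with $h$ alone. Let $\mathcal V$ be the set of injective Borel maps $h:\Omega\to\mathbb R^d$ with $|h(B)|=|B|$ for all Borel sets $B$. The harmless ambiguities form the set $\mathcal S$ of maps

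$$S(s)=(\tau_1(s_{\pi(1)}),\dots,\tau_d(s_{\pi(d)})),$$

where $\pi$ is a permutation and the $\tau_j$ are Borel functions.

**Definition 1.** For $h\in\mathcal V$ and $r>0$, the *fitting error* and the *misplaced volume* are

$$\operatorname{err}(h)=\max_u \mathrm{TV}(h_*\mathbb P_u,\mathbb P_u),\qquad \Delta_r(h)=\inf_{S\in\mathcal S}\big|\{s:|h(s)-S(s)|>r\}\big|.$$

A bound on $\Delta_r$ in terms of $\operatorname{err}$ is a quantitative form of identifiability given the source distributions (Buchholz, 2023, Definition 2).

Extend $p_u$ by zero outside $\Omega$. Volume preservation gives $\int_\Omega|p_u\circ h-p_u|\le2\,\mathrm{TV}(h_*\mathbb P_u,\mathbb P_u)$, with equality if $h(\Omega)=\Omega$. The densities are bounded above and below on $\Omega$, so

$$\operatorname{err}(h)\le C\int_\Omega|A\circ h-A|\qquad\text{if } h(\Omega)=\Omega. \tag{2}$$

For all $h\in\mathcal V$ and $0<\delta\le1$, Markov's inequality gives

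$$\big|\{s: h(s)\notin\Omega\ \text{ or }\ |A(h(s))-A(s)|>\delta\}\big|\le C\operatorname{err}(h)/\delta. \tag{3}$$

Our results involve the exponents

$$\theta=\frac{1-\alpha}{\alpha},\qquad \beta=\beta_k=\lceil k/2\rceil\,\theta+\lfloor k/2\rfloor\min(\theta,1),\qquad \gamma=\frac{\beta}{1+\beta}.$$

Explicitly,

$$\gamma=\begin{cases}\dfrac{k(1-\alpha)}{k(1-\alpha)+\alpha}&\text{if }\alpha\ge1/2,\\[2mm] \dfrac{k}{k+2\alpha}&\text{if }\alpha\le1/2\text{ and $k$ is even},\\[2mm] 1-\dfrac{2\alpha}{k+1}&\text{if }\alpha\le1/2\text{ and $k$ is odd}.\end{cases} \tag{4}$$

## 3 A Lower Bound for All Hölder Densities

In this section we construct approximate spurious solutions without differentiating the densities.

**Theorem 1.** *Let $1\le k<d$, $0<\alpha\le1$ and $\mathbb P_1,\dots,\mathbb P_k\in\mathcal P_\alpha$. There are $c,r_0>0$ such that for every sufficiently small $\varepsilon>0$ some smooth volume preserving diffeomorphism $h$ of $\Omega$ satisfies*

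$$\operatorname{err}(h)\le\varepsilon\qquad\text{and}\qquad \Delta_r(h)\ge c\,\varepsilon^\gamma\quad\text{for all } r\le r_0.$$

### 3.1 Distant points with equal densities

A flow moves points along the level sets of $A$. In its place we use a random pair of distant points on a common level set, spread out as much as possible.

**Lemma 1.** *Under the assumptions of Theorem 1 there are $r_1>0$ and a random pair $(s,t)\in\Omega_0^2$ with $A(s)=A(t)$ and $|s-t|\ge r_1$, such that every axis-parallel cube $B$ of side $\ell\le1$ satisfies*

$$\Pr(s\in B)+\Pr(t\in B)\le C\ell^{\,d-\alpha\beta}. \tag{5}$$

We also need to know that a localized change cannot be absorbed by $\mathcal S$.

**Lemma 2.** *If $h\in\mathcal V$ is the identity outside $\Omega_0$ and $r\le1/8$, then*

$$\Delta_r(h)\ge\frac{|\{s:|h(s)-s|>2r\}|}{2d+1}.$$

Both lemmas are proved in Appendix A.1.

### 3.2 From random pairs to spurious solutions

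*Proof of Theorem 1.* Partition $\Omega_0$ into cubes of side $\ell=1/(2N)<r_1/8$. Put $\mu=\ell^{\alpha\beta}/C$, with $C$ from (5). For each ordered pair of cubes $(B,B')$, reserve a slab in $B$ and a parallel slab in $B'$, each of volume $\mu\Pr(s\in B,t\in B')$. By (5), the total volume requested from any cube is at most $\ell^d$, so the slabs can be chosen disjoint. Let $h$ exchange each pair of slabs by translation and fix all other points.

This map moves a set of volume $2\mu$. Each moved point travels at least $r_1-2\ell>3r_1/4$, and its value of $A$ changes by at most $C\ell^\alpha$. With $r_0=\min(r_1/4,1/8)$ we get

$$\int_\Omega|A\circ h-A|\le C\mu\ell^\alpha,\qquad |\{s:|h(s)-s|>2r_0\}|\ge\mu. \tag{6}$$

In dimension $d\ge2$, every measure preserving map of a cube is an $L^1$ limit of smooth volume preserving diffeomorphisms that equal the identity near the boundary (Brenier & Gangbo, 2003). We apply this on $\Omega_0$. Since $A$ is continuous, a sufficiently close approximation still satisfies (6), with a larger $C$.

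Now (2) gives $\operatorname{err}(h)\le C\ell^{\alpha(1+\beta)}$, and Lemma 2 gives $\Delta_{r}(h)\ge c\,\ell^{\alpha\beta}$ for $r\le r_0$. Take the smallest $N$ for which the first bound is at most $\varepsilon$. $\square$

### 3.3 Takeaway

The three cases in (4) come from three ways of solving the $k$ equations $A(s)=A(t)$. One can solve for $k$ coordinates of each point and leave the common value free. Alternatively, the two points can share the work and give up about $k/2$ coordinates each. For odd $k$ this leaves one spare degree of freedom. Sharing can only be better when $\alpha<1/2$. The next section shows that no other construction yields a better exponent.

## 4 An Example Attaining the Bound

**Theorem 2.** *Let $0<\alpha<1$. There are strictly increasing $\alpha$-Hölder functions $T_1,\dots,T_d$ on $[0,1]$ with the following property. Let $1\le k<d$ and*

$$p_u(s)\propto\exp\Big(\sum_{i=1}^d i^{\,u-1}\,T_i(s_i)\Big),\qquad u=1,\dots,k. \tag{7}$$

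*For every $r>0$ there is $C$ such that, for $0<\varepsilon\le 1/2$, every $h\in\mathcal V$ with $\operatorname{err}(h)\le\varepsilon$ satisfies*

$$\Delta_r(h)\le|\{s:|h(s)-s|>r\}|\le C\,\varepsilon^\gamma\ln^D(1/\varepsilon).$$

*Here $D$ depends only on $d$ and $\alpha$. For $k=1$ the logarithmic factor can be omitted.*

### 4.1 The construction

Each $T_i$ will be a staircase whose heights record the position of the argument in periodically repeated digits. The repetition allows us to read the position even when the leading digits are useless.

Fix the base $b=2d^d+1$ and let $K_0=[0,1]$. Obtain $K_{n+1}$ by replacing each interval of $K_n$ with $b$ equally spaced closed subintervals of relative length $b^{-1/\alpha}$, keeping both endpoints. Let $F$ be the associated Cantor function, extended by $0$ to the left and by $1$ to the right. It is nondecreasing and $\alpha$-Hölder, and it rises from $(j-1)b^{-n}$ to $jb^{-n}$ on the $j$-th interval of $K_n$.

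Assign to each integer $\nu\ge1$ a coordinate $i(\nu)$ and a threshold $\xi_\nu\in(0,1)$, so that the thresholds of each coordinate are dense. Define

$$w_\nu=\sum_{j\ge1\text{ odd}}b^{-j2^\nu},\qquad \rho_\nu(y)=\min\Big\{w_\nu,\ F\big(y_\nu+2^{-\nu/\alpha}(y-\xi_\nu)\big)\Big\},\qquad T_i=\sum_{i(\nu)=i}\rho_\nu,$$

where $y_\nu=\min F^{-1}(w_\nu)$. The function $\rho_\nu$ is nondecreasing, has Hölder constant at most $C2^{-\nu}$, and equals $w_\nu$ exactly when $y\ge\xi_\nu$. Hence $T_i$ is $\alpha$-Hölder and strictly increasing, with values in $[0,1)$.

**Lemma 3.** *Let $e_\nu$ be integers with $|e_\nu|\le d^d$, and suppose that $e_\mu\neq0$. For every $n\ge0$, the distance from $\sum_\nu e_\nu w_\nu$ to $b^{-n}\mathbb Z$ is at least $\kappa_\mu b^{-n}$, where $\kappa_\mu=\frac12b^{-2^{\mu+1}}$.*

*Proof.* Different $w_\nu$ use disjoint digit positions, so the sum equals $\sum_m e(m)b^{-m}$ with $|e(m)|\le(b-1)/2$. Modulo integers, $b^n$ times the sum is $R=\sum_{m>n}e(m)b^{n-m}$, and $|R|\le1/2$. Any $2^{\mu+1}$ consecutive positions contain an odd multiple of $2^\mu$. Thus the first $m>n$ with $e(m)\ne0$ is at most $n+2^{\mu+1}$. The later terms sum to at most $b^{n-m}/2$ in absolute value, so $|R|\ge b^{n-m}/2\ge\kappa_\mu$. $\square$

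At resolution $b^{-n}$ the position can be read outside the *exceptional set*

$$E_{i,n}=\bigcup_{i(\nu)=i}R_{\nu,n},\qquad R_{\nu,n}=\{y\in[0,\xi_\nu):\rho_\nu(y)\notin b^{-n}\mathbb Z\}.$$

These sets decrease in $n$, and by definition

$$T_i(y)\in b^{-n}\mathbb Z+\sum_{i(\nu)=i}w_\nu\mathbf 1[y\ge\xi_\nu]\qquad\text{for } y\notin E_{i,n}. \tag{8}$$

**Lemma 4.** *Let $n\ge1$ and $\delta=b^{-n}$. Let $I$ range over the cells $T_i^{-1}([j\delta,(j+1)\delta))$, $0\le j<b^n$. Then*

$$|E_{i,n}|\le C\delta^\theta,\qquad |I\cap E_{i,n}|\le C(n\delta)^{1/\alpha},\qquad \sum_I|I|^\alpha\le Cn^2.$$

The proof is in Appendix A.2.

### 4.2 Counting collisions

Fix $r>0$. The Vandermonde coefficients in (7) let us eliminate any $k-1$ exceptional coordinates, as in erasure decoding of Reed–Solomon codes.

**Lemma 5.** *There is $\kappa\in(0,1]$ such that the following holds for all $n\ge1$ and $\delta=b^{-n}$. If $s,t\in\Omega$ satisfy*

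$$|s-t|>r\qquad\text{and}\qquad|A(s)-A(t)|\le\kappa\delta, \tag{9}$$

*then there are at least $k$ indices $i$ with $s_i\in E_{i,n}$ or $t_i\in E_{i,n}$.*

*Proof.* Put $x_i=T_i(s_i)-T_i(t_i)$, so that $A(s)-A(t)=Mx$ with $M=(i^{u-1})_{u,i}$. The $T_i$ are continuous and strictly increasing, so $|x|\ge c_r$ for some $c_r>0$ depending on $r$.

Suppose that all the indices in question lie in a set $U$ of size $k-1$. The polynomial $\varphi(y)=\prod_{j\in U}(y-j)$ has degree $k-1$. Hence $\sum_i\varphi(i)x_i$ is a linear combination of the entries of $Mx$, and its absolute value is at most $C_0\kappa\delta$. By (8), it lies in $\delta\mathbb Z+\sum_\nu e_\nu w_\nu$, where

$$e_\nu=\varphi(i(\nu))\big(\mathbf 1[s_{i(\nu)}\ge\xi_\nu]-\mathbf 1[t_{i(\nu)}\ge\xi_\nu]\big),\qquad |e_\nu|\le d^d.$$

If $C_0\kappa<\kappa_N$, Lemma 3 gives $e_\nu=0$ for all $\nu\le N$. For $i\notin U$ we have $\varphi(i)\neq0$, so no threshold $\xi_\nu$ with $\nu\le N$ and $i(\nu)=i$ separates $s_i$ from $t_i$. Density of the thresholds and uniform continuity give $|x_i|\le\eta_N$ for these $i$, where $\eta_N\to0$.

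The columns of $M$ indexed by $U$ are independent, so $|x|\le C_1(\eta_N+\kappa)$. The constants $C_0,C_1$ depend only on $d$. Choosing $N$ large and then $\kappa$ small contradicts $|x|\ge c_r$. $\square$

*Proof of Theorem 2.* Let $\delta=b^{-n}$ with $n\ge 1$. We write $X\lesssim Y$ if $X\le Cn^DY$ for some $D=D(d,\alpha)$. We first find a set $Z$ with $|Z|\lesssim\delta^\beta$ that contains at least one point of every pair satisfying (9).

For $k=1$, take $Z=\{s:s_i\in E_{i,n}\text{ for some }i\}$. Lemmas 4 and 5 show that it has the required property and that $|Z|\le C\delta^\theta$.

For general $k$, split each cell $I$ of coordinate $i$ into two *pieces*, the exceptional piece $I\cap E_{i,n}$ and the rest. A *block* is a product of $d$ pieces, one per coordinate. Lemma 4 gives

$$\sum_B|B|^\alpha\lesssim1, \tag{10}$$

where the sum runs over all blocks. We say that $(B,B')$ *collides* if some $(s,t)\in B\times B'$ satisfies (9). By Lemma 5, we can then mark $k$ exceptional pieces among the $2d$ pieces of $B$ and $B'$, belonging to $k$ different coordinates. One of the blocks has at least $\lceil k/2\rceil$ marked pieces, so

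$$\min(|B|,|B'|)\lesssim\delta^{\lceil k/2\rceil/\alpha}. \tag{11}$$

Now fix which $k$ of the $2d$ positions are marked, and fix the $2d-k$ unmarked pieces. In the notation of Lemma 5, this determines $x_i$ up to $2\delta$ for the $d-k$ coordinates without a mark. Any $k$ columns of $M$ are independent and $|Mx|\le\delta$, so the remaining $x_i$ are determined up to $C\delta$. Each of these coordinates has one fixed piece, which leaves only boundedly many choices for the marked pieces. The length of each marked piece, raised to the power $\alpha$, is at most $Cn\delta$. Summing over the unmarked pieces with Lemma 4, we obtain

$$\sum_{(B,B')\text{ collides}}|B|^\alpha|B'|^\alpha\lesssim\delta^k. \tag{12}$$

Select a block of smaller volume from every colliding pair. Let $\mathcal Z$ be the set of selected blocks and $Z$ their union. By (12), $\sum_{B\in\mathcal Z}|B|^{2\alpha}\lesssim\delta^k$. If $\alpha\le1/2$, then (11) gives

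$$|Z|\le\max_{B\in\mathcal Z}|B|^{1-2\alpha}\sum_{B\in\mathcal Z}|B|^{2\alpha}\lesssim\delta^{\lceil k/2\rceil(\theta-1)+k}=\delta^\beta.$$

If $\alpha>1/2$, then $0<\theta<1$ and $2\alpha\theta+\alpha(1-\theta)=1$. Hölder's inequality and (10) give

$$|Z|\le\Big(\sum_{B\in\mathcal Z}|B|^{2\alpha}\Big)^{\theta}\Big(\sum_{B\in\mathcal Z}|B|^{\alpha}\Big)^{1-\theta}\lesssim\delta^{k\theta}=\delta^\beta.$$

Finally, suppose that $|h(s)-s|>r$. Then $s\in Z$, or $h(s)\in Z$, or $s$ belongs to the set in (3) with $\kappa\delta$ in place of $\delta$. Since $h$ preserves volume,

$$|\{s:|h(s)-s|>r\}|\le2|Z|+C\varepsilon/\delta.$$

Choose $n$ so that $\delta$ is comparable to $\varepsilon^{1/(1+\beta)}$. $\square$

### 4.3 Takeaway

For $0<\alpha<1$ and $k<d$, the number $\gamma$ is the best stability exponent that any $k$ known distributions in $\mathcal P_\alpha$ can achieve at every fixed accuracy $r$. The number of sources affects only the constants and the logarithm. For comparison, the $d$ environments $p_u\propto e^{s_u}$ achieve exponent $1$ by (3). A single environment comes arbitrarily close to this as $\alpha\to0$.

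## 5 Exact Identifiability from One Environment

Definition 1 fixes the source distributions for a reason. Cut $\Omega$ into $N^d$ equal cubes and map them, preserving volume, onto $N^d$ slabs orthogonal to the first axis. Every continuous density is then sent to within $o(1)$ of a product measure, although the first estimated coordinate alone determines all sources up to $1/N$. For exact solutions, however, the source distribution need not be known.

**Theorem 3.**

1. *Let $0<\alpha<1$, and let $\mathbb P\in\mathcal P_\alpha$ have the density $p_1$ from (7). If $h\in\mathcal V$ and $h_*\mathbb P$ is any product measure, then $h$ agrees almost everywhere with an element of $\mathcal S$.*
2. *There is $\mathbb P\in\mathcal P_1$ with everywhere differentiable marginal densities such that every continuous $h\in\mathcal V$ for which $h_*\mathbb P$ is a product measure belongs to $\mathcal S$.*

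The next proposition shows that part 1 fails for Lipschitz densities, and that for $d\ge3$ part 2 fails for $C^1$ densities. It is the analogue of Corollary 1 of Buchholz (2023) at these regularities, and it needs no assumption on the gradients.

**Proposition 1.** *Let $\mathbb P_1,\dots,\mathbb P_k\in\mathcal P_1$.*

1. *If $k\le d-1$, there is $h\in\mathcal V$ with $\operatorname{err}(h)=0$ and $\Delta_r(h)>0$ for some $r>0$.*
2. *If $k\le d-2$ and the densities are $C^1$, then $h$ can be chosen to be a homeomorphism of $\Omega$.*

The proofs are in Appendix A.3.

## 6 Conclusion

For positive densities on a cube, the obstruction to volume preserving ICA with fewer environments than sources holds exactly down to Lipschitz regularity, if measurable mixings are allowed. Below that regularity it holds approximately, with the optimal exponent (4). Our examples are designed to be extremal, and their constants deteriorate as $r\to0$, so we do not propose them as practical priors. We have not decided whether the logarithm in Theorem 2 is needed for $k\ge2$. We have also not treated continuous mixings with $C^1$ densities and $k=d-1$.

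## References

- T. Banakh, E. Jabłońska, W. Jabłoński (2018). The continuity of additive and convex functions, which are upper bounded on non-flat continua in $\mathbb R^n$. arXiv:1805.01997.
- Y. Brenier, W. Gangbo (2003). $L^p$ approximation of maps by diffeomorphisms. *Calc. Var. PDE* 16.
- S. Buchholz (2023). Some remarks on identifiability of independent component analysis in restricted function classes. *TMLR*.
- S. Buchholz, M. Besserve, B. Schölkopf (2022). Function classes for identifiable nonlinear independent component analysis. *NeurIPS*.
- J. L. Denny (1964). A continuous real-valued function on $E^n$ almost everywhere 1-1. *Fund. Math.* 55.
- H. Federer (1969). *Geometric Measure Theory*. Springer.
- E. Friedgut, G. Kalai, A. Naor (2002). Boolean functions whose Fourier transform is concentrated on the first two levels. *Adv. Appl. Math.* 29.
- A. Hyvärinen, P. Pajunen (1999). Nonlinear independent component analysis: existence and uniqueness results. *Neural Networks* 12.
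- A. Hyvärinen, H. Sasaki, R. Turner (2019). Nonlinear ICA using auxiliary variables and generalized contrastive learning. *AISTATS*.
- A. N. Kolmogorov (1957). On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Dokl. Akad. Nauk SSSR* 114.
- I. Manring, K. Huang (2026). Kinks vs. smoothness: identifiability of real analytic nICA for Laplace-like sources. arXiv:2609.21926.
- L. Mattner (1999). Sufficiency, exponential families, and algebraically independent numbers. *Math. Methods Statist.* 8.
- D. Pompeiu (1907). Sur les fonctions dérivées. *Math. Ann.* 63.
- R. Rado (1942). A theorem on independence relations. *Quart. J. Math.* 13.
- C. E. Weil (1976). On nowhere monotone functions. *Proc. Amer. Math. Soc.* 56.
- P. Wu (2026). Beyond ICA: identifiability by symmetry breaking. arXiv:2607.23182.
- X. Yang et al. (2022). Nonlinear ICA using volume-preserving transformations. *ICLR*.

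## A Proofs

### A.1 Proofs for Section 3

An *increment* of a curve is a difference of two of its values. We use two known results.

- **(R)** Subsets $X_1,\dots,X_m$ of $\mathbb R^k$ have linearly independent representatives if, for every $j$, any $j$ of them together span a space of dimension at least $j$ (Rado, 1942).
- **(BJJ)** If $m$ continuous curves on compact intervals have increments, one from each, that form a basis of $\mathbb R^m$, then the Minkowski sum of their images has an interior point (Banakh et al., 2018, Theorem 4).

*Proof of Lemma 1.* Restrict the curves $a_i$ to $[0,1/2]$, and let $V_i$ be the span of the increments of $a_i$. Since $k<d$, there is an inclusion-minimal index set whose size exceeds the dimension of the sum of its spaces $V_i$. Relabel it as $\{1,\dots,m+1\}$ and put $V=V_1+\dots+V_{m+1}$.

By minimality, $\dim V=m\le k$, and (R) gives increments $v_i$ of $a_i$, $i\le m$, that form a basis of $V$. If $m\ge1$, minimality also gives $V_{m+1}\ne\{0\}$. After subtracting constants, $a_1,\dots,a_{m+1}$ take values in $V$. Since $\beta_m\le\beta_k$, it suffices to prove (5) with $\beta_m$.

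For $i>m+1$ we draw $s_i=t_i$ uniformly from $[0,1/2]$. All draws in this proof are independent. When we solve an equation we take the lexicographically smallest solution, which is a Borel function of the right-hand side. In Cases 1 and 2 we draw $s_{m+1}$ and $t_{m+1}$ uniformly from two disjoint closed subintervals of a short interval $J$. This ensures $|s-t|\ge r_1$.

**Case 1: $\alpha\ge1/2$ or $m=0$.** Here $\alpha\beta_m=m(1-\alpha)$. By (BJJ), the image of $G(x)=\sum_{i\le m}a_i(x_i)$ contains a ball of $V$. If $J$ is short enough, there is therefore a ball $W\subset V$ such that $W-a_{m+1}(J)$ lies in this image. Draw $y$ uniformly from $W$ and solve

$$G(s_1,\dots,s_m)=y-a_{m+1}(s_{m+1}),\qquad G(t_1,\dots,t_m)=y-a_{m+1}(t_{m+1}).$$

For $m=0$ there is nothing to solve. We have $A(s)=A(t)$. The event $s\in B$ confines $d-m$ uniform coordinates to intervals of length $\ell$, and it confines $y$ to a ball of radius $C\ell^\alpha$. Its probability is at most $C\ell^{d-m+\alpha m}$. The same holds for $t$.

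**A device for the remaining cases.** Put $j=\lceil m/2\rceil$ and

$$G(x)=\sum_{i\le j}a_i(x_i)-\sum_{j<i\le2j}a_i(x_i),\qquad x\in[0,1/2]^{2j}.$$

Given $x$ and $x'$, set $(s_i,t_i)=(x_i',x_i)$ for $i\le j$ and $(s_i,t_i)=(x_i,x_i')$ for $j<i\le2j$. Then

$$\sum_{i\le2j}\big(a_i(s_i)-a_i(t_i)\big)=G(x')-G(x). \tag{13}$$

**Case 2: $\alpha<1/2$ and $m=2j>0$.** Here $\alpha\beta_m=j$. By (BJJ), some value $G(x^*)$ is interior to the image of $G$. Draw $x$ uniformly from a small neighbourhood of $x^*$ in $[0,1/2]^{2j}$. For short $J$ we can solve

$$G(x')=G(x)+a_{m+1}(t_{m+1})-a_{m+1}(s_{m+1}).$$

Then $A(s)=A(t)$ by (13). Each of $s$ and $t$ has $d-j$ coordinates with a bounded joint density, so it lies in $B$ with probability at most $C\ell^{d-j}$.

**Case 3: $\alpha<1/2$ and $m=2j-1$.** Here $\alpha\beta_m=j-\alpha$. Choose a nonzero increment $v_{2j}$ of $a_{2j}$. Relabel $1,\dots,m$ so that the $v_1$-coefficient of $v_{2j}$ is nonzero. Then $v_2,\dots,v_{2j}$ is a basis of $V$. Let $\phi$ be the linear functional with $\phi(v_1)=1$ and $\phi(v_i)=0$ for $2\le i\le m$, and put

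$$H(x)=\phi\Big(\sum_{i\le j}a_i(x_i)\Big).$$

The map $(G,H)$ is a sum of $2j$ curves in $V\times\mathbb R$. These have the increments $(v_1,1)$, $(v_i,0)$ for $2\le i\le j$, and $(-v_i,0)$ for $j<i\le2j$, which form a basis. By (BJJ), some value $(G,H)(x^*)$ is interior to the image.

For small $R>0$, draw $\eta$ uniformly from $[H(x^*)+R,H(x^*)+2R]$. Draw $x$ uniformly from a neighbourhood of $x^*$ so small that $|H(x)-H(x^*)|\le R/2$ and that we can solve

$$G(x')=G(x),\qquad H(x')=\eta.$$

Then $A(s)=A(t)$ by (13). Since $|H(x')-H(x)|\ge R/2$, uniform continuity gives $|s-t|=|x'-x|\ge r_1$ for some $r_1>0$.

The event $s\in B$ confines $d-j$ freely drawn coordinates to intervals of length $\ell$. Moreover,

$$\eta=\phi\Big(\sum_{i\le2j}a_i(s_i)\Big)-\phi\Big(\sum_{j<i\le2j}a_i(x_i)\Big).$$

So, given $x$, this event also confines $\eta$ to an interval of length $C\ell^\alpha$. Its probability is at most $C\ell^{d-j+\alpha}$. The last display also holds with $t$ in place of $s$, so the same bound applies to $t$. $\square$

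*Proof of Lemma 2.* Let $S\in\mathcal S$ and $Y=\{s:|h(s)-S(s)|>r\}$. If $\pi(j)\ne j$ for some $j$, then $\{s:|s_j-\tau_j(s_{\pi(j)})|\le r\}$ has volume at most $2r$. Hence $|Y|\ge1-2^{-d}-2r\ge1/2$, which suffices.

Otherwise put $Y_j=\{y\in[0,1]:|\tau_j(y)-y|>r\}$. The set $Y$ contains every $s\notin\Omega_0$ with $s_j\in Y_j$, so $|Y_j|\le2|Y|$. If $|h(s)-s|>2r$, then $s\in Y$ or $s_j\in Y_j$ for some $j$. These points have total volume at most $(2d+1)|Y|$. $\square$

### A.2 Proof for Section 4

*Proof of Lemma 4.* We first show that, for $0<w<1$,

$$|\{y:F(y)<w,\ F(y)\notin\delta\mathbb Z\}|\le bw\delta^\theta.$$

If $w\ge\delta$, the set lies in the first $\lceil w/\delta\rceil$ intervals of $K_n$, each of length $\delta^{1+\theta}$. If $w<\delta$, choose $n'\ge n$ with $w\le b^{-n'}<bw$. The set then lies in the first interval of $K_{n'}$, whose length is $b^{-n'(1+\theta)}\le bw\delta^\theta$. Rescaling gives

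$$|R_{\nu,n}|\le b\,2^{\nu/\alpha}w_\nu\delta^\theta. \tag{14}$$

Summing over $\nu$ proves the first claim.

For the second claim, (14) shows that the indices with $2^\nu>n$ contribute at most

$$b\delta^\theta\sum_{m>n}m^{1/\alpha}b^{-m}\le C(n\delta)^{1/\alpha}.$$

All summands of $T_i$ are nondecreasing, so each varies by at most $\delta$ on $I$. Hence $I\cap R_{\nu,n}$ lies in two rescaled intervals of $K_n$, each of length $2^{\nu/\alpha}\delta^{1/\alpha}$. The sum of these lengths over $2^\nu\le n$ is also at most $C(n\delta)^{1/\alpha}$.

For the third claim, consider the sum in (8). Its terms with $2^\nu\le n$ produce at most $n$ different values, and its other terms add up to less than $\delta$. By (8) at resolution $b^{-l}$, at most $Cnb^l$ cells meet the complement of $E_{i,l}$, for $1\le l\le n$.

Define the level of a cell as the least $l\in\{1,\dots,n\}$ for which it meets this complement, or as $n+1$ if there is none. There are at most $Cnb^l$ cells of level $l$. Their total length is at most $Cb^{-\theta l}$, because for $l\ge2$ they lie in $E_{i,l-1}$. By Hölder's inequality, they contribute at most

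$$(Cnb^l)^{1-\alpha}(Cb^{-\theta l})^\alpha\le Cn$$

to $\sum_I|I|^\alpha$. Sum over the $n+1$ levels. $\square$

### A.3 Proofs for Section 5

The following lemma is a variant of the fact that an additive Boolean function depends on only one variable; see Friedgut et al. (2002).

**Lemma 6.** *Let $\mathbb Q$ be a product probability measure on $\mathbb R^d$, none of whose marginals is a point mass. Let $g$ be an injective Borel map from a set of full measure into $\Omega$. Draw $z,z'$ independently from $\mathbb Q$, and obtain $\tilde z,\tilde z'$ by exchanging their $j$-th coordinates. Suppose that for all $i,j$, almost surely,*

$$\{g_i(z),g_i(z')\}=\{g_i(\tilde z),g_i(\tilde z')\}\quad\text{as multisets}. \tag{15}$$

*Then $g_i(z)=\tau_i(z_{\pi(i)})$ almost surely, where $\pi$ is a permutation and each $\tau_i$ is injective on a set of full measure.*

*Proof.* Fix $i,j$ and write $z=(x,y)$ with $x=z_j$. By (15),

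$$g_i(x,y)+g_i(x',y')=g_i(x',y)+g_i(x,y').$$

Integrating over $(x',y')$ gives $g_i(x,y)=F_1(x)+F_2(y)$ almost surely, with bounded $F_1,F_2$. By (15), $g_i(x,y)$ also equals $g_i(x',y)$ or $g_i(x,y')$. Therefore

$$(F_1(x)-F_1(x'))(F_2(y)-F_2(y'))=0\quad\text{almost surely}.$$

The two factors are independent, so one of them vanishes almost surely. Thus $g_i$ depends either on $z_j$ alone or not on $z_j$ at all.

It follows that each $g_i$ is a function $\tau_i$ of a single coordinate $z_{\pi(i)}$. If some $j$ were missing from the range of $\pi$, resampling $z_j$ would leave $g$ unchanged, contradicting injectivity. So $\pi$ is a permutation. Injectivity of $\tau_i$ follows from that of $g$ by Fubini's theorem. $\square$

*Proof of Theorem 3, part 1.* Let $\mathbb Q=h_*\mathbb P$ and $g=h^{-1}$. The density $q=p_1\circ g$ of $\mathbb Q$ factorizes, so $q(z)q(z')=q(\tilde z)q(\tilde z')$ almost surely. Write $s^1,\dots,s^4$ for the images of $z,z',\tilde z,\tilde z'$ under $g$. Each has law $\mathbb P$, and

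$$\sum_i\big(T_i(s_i^1)+T_i(s_i^2)-T_i(s_i^3)-T_i(s_i^4)\big)=0. \tag{16}$$

The sets $E_{i,n}$ decrease to null sets. Almost surely, there is thus an $n$ for which (8) applies to all coordinates of all four points. Then (16) gives $\sum_\nu e_\nu w_\nu\in b^{-n}\mathbb Z$, where, with $i=i(\nu)$,

$$e_\nu=\mathbf 1[s_i^1\ge\xi_\nu]+\mathbf 1[s_i^2\ge\xi_\nu]-\mathbf 1[s_i^3\ge\xi_\nu]-\mathbf 1[s_i^4\ge\xi_\nu].$$

Lemma 3 shows that all $e_\nu$ vanish. Since the thresholds are dense, (15) follows. Apply Lemma 6 and invert the $\tau_i$. $\square$

*Proof of Theorem 3, part 2.* We use the Baire category method of Weil (1976). Let $X$ be the set of differentiable functions on $[0,1]$ whose derivative is bounded and vanishes on a dense set. The zero set of a derivative is a $G_\delta$, so $X$ is a Banach space with norm $\|a\|_\infty+\|a'\|_\infty$. It contains a strictly increasing function $\zeta$ (Pompeiu, 1907). We claim that a generic $(a_1,\dots,a_d)\in X^d$ has the following two properties.

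(i) *No $a_i$ is monotone on any interval.* For a rational interval $J$, the set of $a\in X$ with $a'\ge0$ on $J$ is closed. Given such an $a$, choose an interior point $y$ of $J$ with $a'(y)=0$. Choose a smooth diffeomorphism $\chi$ of $[0,1]$ with $(\zeta\circ\chi)'(y)>0$. Subtracting any positive multiple of $\zeta\circ\chi\in X$ takes $a$ out of the set, so the set is nowhere dense. The case $a'\le0$ is symmetric.

(ii) *We have $\sum_l n_l\max_{J_l}a_{i_l}\ne0$ for every nonempty finite family of nonzero integers $n_l$, indices $i_l$ and closed rational intervals $J_l$, where intervals with the same index are disjoint.* There are countably many such conditions, and each is open. Each is also dense. Indeed, we can add to $a_{i_1}$ a small multiple of $\psi\circ\zeta\in X$, where $\psi$ is smooth, equals $1$ on $\zeta(J_1)$, and vanishes on the images of the other intervals with index $i_1$.

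Fix such a tuple and let $\mathbb P$ have density $p\propto\exp\sum_ia_i(s_i)$. Let $M_i\subset(0,1)$ be the set of local maximum points of $a_i$. It is dense by (i). By (ii), the numbers $a_i(y)$, indexed by the pairs $(i,y)$ with $y\in M_i$, are linearly independent over $\mathbb Z$. In particular they are distinct. Each is a maximum over a rational interval, so $M_i$ is countable.

Now let $h\in\mathcal V$ be continuous, with $h_*\mathbb P$ a product measure. Its support $h(\Omega)$ is a compact connected product set of positive volume, hence a box. The map $g=h^{-1}$ is a homeomorphism, and it matches the two interiors by invariance of domain. The density $q=p\circ g$ is positive and continuous on the box, so $q=\prod_jq_j$ everywhere, with positive continuous marginals $q_j$.

Let $N_j$ be the set of interior local maximum points of $q_j$. The interior local maximum points of $q$ and $p$ form the sets $\prod_jN_j$ and $\prod_iM_i$, and $g$ maps the first bijectively onto the second. Hence $\prod_jN_j$ is countable and dense in the box.

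Give $\prod_jN_j$ a product probability measure that charges every point. Relation (16) holds with $a_i$ in place of $T_i$, and linear independence gives (15). By Lemma 6, on this dense set $g_i$ depends only on $z_{\pi(i)}$, for a permutation $\pi$. Continuity extends this to the whole box, so $h\in\mathcal S$. $\square$

*Proof of Proposition 1.* By (2) and Lemma 2, it suffices to find a volume preserving bijection $h$ of $\Omega$ that preserves $A$, fixes the complement of $\Omega_0$, and moves a set of positive volume.

For part 1, take $m$, $V$ and $v_1,\dots,v_m$ from the proof of Lemma 1. Consider the Lipschitz map

$$\Phi(s)=\Big(\sum_{i\le m+1}a_i(s_i),\ s_{m+1},\dots,s_d\Big)\in V\times\mathbb R^{d-m}.$$

Its Jacobian determinant is $\det(a_1'(s_1),\dots,a_m'(s_m))$, understood as $1$ if $m=0$. The integral of this determinant over a suitable box in the first $m$ variables is $\pm\det(v_1,\dots,v_m)\ne0$. It is therefore nonzero on a set of positive volume. The set where a Lipschitz map has an invertible derivative is a countable union of Borel sets on which the map is bi-Lipschitz (Federer, 1969, Lemma 3.2.2). Choose such a set $K\subset\Omega_0$ of positive volume.

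Let $s$ be uniform on $K$, so that $\Phi(s)$ has a density. Let $Y$ consist of all components of $\Phi(s)$ except $s_{m+1}$. Let $U$ be the conditional distribution function of $s_{m+1}$ given $Y$, evaluated at $s_{m+1}$. Then $U$ is uniform and independent of $Y$, and $s\mapsto(Y,U)$ is an isomorphism of probability spaces modulo null sets. Transporting $(Y,U)\mapsto(Y,1-U)$ back gives a volume preserving Borel involution of a full-measure subset of $K$. It moves almost every point, and it preserves $A$ because $A$ is a function of $Y$. Extend it by the identity.

For part 2, choose a point where the rank of $DA$ is maximal over the interior of $\Omega_0$. This rank is at most $d-2$. The constant rank theorem gives $C^1$ coordinates $(y_1,y_2,y')$ near the point in which $A$ depends only on $y'\in\mathbb R^{d-2}$. On a small closed coordinate box, Lebesgue measure has a positive continuous density.

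On this box, replace $y_1$ by its conditional distribution function $U_1$ given $y'$, and replace $y_2$ by its conditional distribution function $U_2$ given $(y_1,y')$. This change of coordinates is a homeomorphism, and it makes $(U_1,U_2)$ uniform on $[0,1]^2$ and independent of $y'$. Following Hyvärinen & Pajunen (1999), rotate $(U_1,U_2)$ about the centre of the square by an angle that depends continuously on the radius and on $y'$. Choose a small angle function that is not identically zero and that vanishes for radii above $1/4$ and near the boundary of the $y'$-box. Transporting back and extending by the identity gives the required homeomorphism. $\square$
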